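# How Fast Can Two Independent Generators Teach a Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data can be synthesized by drawing the chosen response from one generator and the rejected response from another. Pukdee, Balcan and Ravikumar showed that such data can encode any Bradley–Terry (BT) preference, and they bounded accuracy through margin and connectivity. They left open how much is gained by designing the target score together with the data. We answer this question for the problem of ranking $m$ responses from $n$ triplets. For every target and every pair of generators, every convex objective of the training scores misranks an $\Omega(\sqrt{m/n})$ fraction of pairs when $m\le n\le cm^3$. Exact recovery requires $(2/\pi^2)m^3\log m$ triplets. For unrestricted learners, the optimal error is $\Theta\big((m/n)\sqrt{\log(n/m)}\big)$ when $2m\le n\le m^2$, and the threshold is $(\sqrt3/2\pi)m^2\log m$. All four bounds are attained. In contrast, about $m\log m$ triplets suffice for BT when the two responses may be dependent.

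## 1 Introduction

Preference learning uses triplets $(x,y^+,y^-)$, each recording that $y^+$ beat $y^-$ in context $x$. A cheap way to produce them is to sample $y^+$ from a good generator and, independently, $y^-$ from a bad one.

Pukdee et al. (2026a) call this *positive–negative conditional independence*. They show that it gives BT preferences whose score is the log ratio of the two generators, and that every BT preference arises in this way. Their accuracy bound improves with the margin of the score and the connectivity of the data. Accordingly, their experiments respace the target and optimize the negative distribution, and their discussion proposes designing the two together. This raises three questions:

- How accurate can BT learning be under the best target and the best generators?
- Can another loss do better?
- What is the limit for any learner?

**Contributions.** We give matching upper and lower bounds for the tabular class. The lower bounds hold for each design, including designs chosen with full knowledge of the desired ranking.

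| Chosen and rejected responses | Learner | Optimal error | Triplets for the exact ranking |
|---|---|---|---|
| independent | convex objective | $\Theta(\sqrt{m/n})$ | $\frac{2}{\pi^2}m^3\log m$ |
| independent | unrestricted | $\Theta\big(\frac mn\sqrt{\log\frac nm}\big)$ | $\frac{\sqrt3}{2\pi}m^2\log m$ |
| dependent (an example) | BT | | $m\log m$ suffice |

1. **Margin and Connectivity.** Arbitrarily large margins are compatible with nearly maximal connectivity, so neither quantity explains these limits.
2. **A Barrier for Convex Objectives.** A separation argument covers all convex objectives at once. It shows that the rank-normalized design of Pukdee et al. is already optimal up to a constant, and it gives the sharp threshold for exact recovery.
3. **The Limit for All Learners.** A learner built for the design saves a factor of order $m$, with a constant determined by hexagonal packing. Changing the generators by a factor of two, without changing the preferences, can bring the error back to $\sqrt{m/n}$.

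## 2 Related Work

**Preference data from two generators.** Pairing a stronger model with a weaker one is an established recipe (Geng et al., 2025). Curci et al. (2026) find that it underperforms data from many generators, and they point to generator-specific biases. Our obstruction persists even when the generators encode the desired ranking perfectly. Pukdee et al. (2026b) study a tradeoff between margin and connectivity for Best-of-$N$ data. Their independent variants are special cases of our designs.

**Statistical limits of ranking.** Minimax bounds are known for a given comparison graph (Shah et al., 2016) and for full ranking with regularly spaced BT scores on a random graph (Chen et al., 2022). Han et al. (2026) optimize which pairs to label for a given reward. Here the scores, the sampling frequencies and the objective are all optimized.

**Designing feedback.** The closest work is Garg and Johari (2019); see also Shan et al. (2026). Garg and Johari choose the success probabilities of binary ratings to speed up ranking, with sampling rates given and items sorted by mean rating. Under uniform sampling, arcsine spacing solves their optimality equations, and the upper bound in Theorem 5.3 adapts that design. What is new is that no choice of frequencies or convex objective beats it, and that general learners do.

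Coding between a teacher and a learner is a familiar concern in machine teaching (Goldman and Mathias, 1996). Our constructions in Section 6 borrow space-filling modulation (Shannon, 1949) and hexagonal signal constellations (Foschini et al., 1974).

## 3 Setup

We fix one context and responses $[m]$, with desired order $1\prec2\prec\dots\prec m$. Let $\sigma$ be the sigmoid. The symbols $c,C$ denote positive absolute constants.

**Definition 3.1 (Design).** A design is a pair $(p,q)$ of strictly positive probability vectors on $[m]$ such that $r^*(i)=\log(p_i/q_i)$ is strictly increasing. A sample consists of independent draws $y_1,\dots,y_n\sim p$ and $y_{n+1},\dots,y_{2n}\sim q$. The $k$th triplet states that $y_k\succ y_{n+k}$.

These are the BT-consistent pairs of Pukdee et al. (2026a), taken over all targets that induce the desired order.

**Definition 3.2 (Learner and error).** A learner is a possibly randomized map from samples to scores $\hat r\in\mathbb R^m$ that is equivariant under renaming the responses. Its error is
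$$\mathrm{Err}=\binom m2^{-1}\,\mathbb E\,\#\{i<j:\hat r(i)\ge\hat r(j)\}.$$
It *recovers the ranking* if $\hat r(1)<\dots<\hat r(m)$.

The learner may be chosen with knowledge of $m$, $n$ and the design. Equivariance only prevents it from reading the answer off the names. For the uniform test distribution $Q$, the accuracy of Pukdee et al. satisfies $1-\mathbb E\,\mathrm{Acc}_Q(\hat r)=(1-1/m)\mathrm{Err}$.

**Definition 3.3 (Convex learner).** A convex learner is specified by $B>0$ and a continuous convex function $F$ on $[-B,B]^{2n}$. It minimizes
$$F\big(r(y_1),\dots,r(y_{2n})\big)\quad\text{over } r\in[-B,B]^m.$$
Among minimizers, it selects the one whose vector of $2n$ training scores has least Euclidean norm. Unseen responses receive score $0$.

BT learning is the case $F(s)=-\sum_k\log\sigma(s_k-s_{n+k})$. The definition also covers hinge, square, exponential, pointwise and listwise convex losses, re-pairing of the sample, and convex penalties on the training scores. Both $B$ and $F$ may depend on the design.

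**Definition 3.4 (Threshold).** A class of learners has threshold $n^*(m)$ if the following hold for every fixed $\varepsilon\in(0,1)$ as $m\to\infty$.

- If $n\ge(1+\varepsilon)n^*$, some designs and learners in the class recover the ranking with probability tending to one.
- If $n\le(1-\varepsilon)n^*$, then for all designs and learners in the class, the limit superior of that probability is less than one.

## 4 Do margin and connectivity limit the design?

For the tabular class and uniform $Q$, the connectivity degree is
$$\lambda_{\rm conn}=\inf_{f\text{ nonconstant}}\frac{\mathbb E[(f(y^+)-f(y^-))^2\mid y^+\ne y^-]}{\operatorname{Var}_Q f}.$$
It can be made nearly maximal for any target.

**Proposition 4.1.** Every triplet distribution has $\lambda_{\rm conn}\le 2m/(m-1)$. Given any strictly increasing score $r$, choose $\tau$ so that $\sum_i\sigma(r(i)-\tau)=m/2$. The design
$$p_i=\tfrac2m\sigma(r(i)-\tau),\qquad q_i=\tfrac2m\sigma(\tau-r(i))$$
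has the same margins as $r$ and satisfies $\lambda_{\rm conn}\ge2$.

Large margins are very effective when the two responses may be dependent.

**Proposition 4.2.** Let $r^*(i)=2i\log n$. Draw a uniformly random adjacent pair $\{i,i+1\}$ and orient it by the BT model of $r^*$. If $n\ge(1+\varepsilon)m\log m$, then BT learning with $B=2m\log n$ recovers the ranking with probability tending to one.

*Both proofs are in Appendix B.*

By Proposition 4.1, some independent design has exactly the preferences of Proposition 4.2 and nearly maximal connectivity. We show next that BT learning still needs order $m^3\log m$ triplets on that design, and on every other one.

## 5 Learning with Convex Objectives

Write $w_i=p_i+q_i$ for the frequency of response $i$, and represent the response by the point
$$z_i=(\sqrt{np_i},\sqrt{nq_i})=\sqrt{nw_i}\,(\sin\theta_i,\cos\theta_i),\qquad \sum_i|z_i|^2=2n.$$
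Since $r^*(i)=2\log\tan\theta_i$, the ranking is the order of the angles. However large the margins are, these angles lie in $(0,\pi/2)$.

A designer could also store information about the ranking in the radii. The following lemma says that a convex learner cannot reliably use this information to separate two equal angles.

**Lemma 5.1 (Ties).** Let $p,q$ be strictly positive probability vectors with $p_i/q_i=p_j/q_j$ for some $i\ne j$, and let $\rho=w_j/(w_i+w_j)$. Every convex learner satisfies
$$\Pr(\hat r(j)\le\hat r(i))\ge\tfrac14\rho(1-\rho)-e^{-nw_i}-e^{-nw_j}.$$

For the upper bounds, define the *arcsine design* by
$$w_i=\frac2m,\qquad\theta_i=\frac{\pi(i-1/2)}{2m}.$$
It is a design because $\sum_i\sin^2\theta_i=m/2$. Let $W_i$ and $L_i$ count the appearances of $i$ as chosen and as rejected. The *win-fraction learner* outputs $W_i/(W_i+L_i)$, or $0$ for an unseen response. It is the convex learner with $B=1$ and $F(s)=\sum_k[(s_k-1)^2+s_{n+k}^2]$.

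**Theorem 5.2 (Accuracy, convex learners).** Let $m\le n\le cm^3$. Every design and every convex learner satisfy
$$\mathrm{Err}\ge c\sqrt{m/n}.$$
Conversely, $\mathrm{Err}\le C\sqrt{m/n}$ in each of the following cases:

1. the arcsine design with the win-fraction learner;
2. for $n\ge Cm\log m$, BT learning with $B=1$, uniform $q$, and the rank-normalized target $p_i\propto e^{-1+2i/m}$.

**Theorem 5.3 (Exact recovery, convex learners).** Convex learners have threshold
$$n^*=\frac2{\pi^2}\,m^3\log m.$$
The arcsine design attains it, either with the win-fraction learner or with the BT loss summed over all $n^2$ pairings of chosen and rejected responses.

*The proofs are in Appendix C.* That appendix also extends the lower bound of Theorem 5.2 to several contexts.

## 6 Learning without Convexity

An unrestricted learner can use the radii, and so has a planar region at its disposal. The ranking must still agree with the angles. Confusing two points on neighboring rays is therefore expensive, and the rays must be about $\sqrt{\log(n/m)}$ apart. This accounts for the rate below.

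**Theorem 6.1 (Accuracy, all learners).** For $m\ge C$ and $2m\le n\le m^2$,
$$c\,\frac mn\sqrt{\log\frac nm}\ \le\ \inf_{\text{designs, learners}}\mathrm{Err}\ \le\ C\,\frac mn\sqrt{\log\frac nm}.$$

**Theorem 6.2 (Exact recovery, all learners).** The class of all learners has threshold
$$n^*=\frac{\sqrt3}{2\pi}\,m^2\log m.$$

The improved accuracy requires precise control of the frequencies.

**Proposition 6.3.** Let $m\le n\le cm^3$. For every design $(p,q)$, there is a design $(p',q')$ with the same margins and with $p_i'/p_i,\ q_i'/q_i\in[1/2,2]$ on which every learner has $\mathrm{Err}\ge c\sqrt{m/n}$.

*The proofs are in Appendix D.*

**Summary.** Two factors set the best achievable rate.

1. **Independence.** Each response is described by two numbers, which forces order $m^2\log m$ triplets.
2. **Convexity.** Only the ratio of those numbers can be used reliably, which costs another factor of $m$.

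## 7 Discussion

Conditional independence loses nothing in the BT preferences it can represent, but it loses polynomial factors in sample size. For tabular BT learning, respacing the target and tuning the negatives improve the rank-normalized design by at most a constant factor in the range of Theorem 5.2. Coupling the two responses can give a much larger gain.

The results have three limitations. They concern the tabular class, and structured classes may learn faster. Definition 3.3 excludes penalties such as $\sum_i r(i)^2$, which are not functions of the training scores, although the bounds of Section 6 apply to them. Finally, below the thresholds we show that the success probability stays away from one, and we do not show that it tends to zero.

The optimal constant for BT on the original $n$ pairs remains open, as do the rates for more than two generators.

## A Tools

Throughout, $N=n/m$, $t_i=p_i/w_i=\sin^2\theta_i$, and $P$ is the law of the sample.

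**Distances between samples.** Let $P'$ come from probability vectors with points $z_i'$, and let $h_a=\sum_i(z_{ia}-z'_{ia})^2$ for $a=1,2$. The affinity $\mathsf A=\sum\sqrt{PP'}$ equals $(1-h_1/2n)^n(1-h_2/2n)^n$. We use the standard inequalities $\mathrm{TV}^2\le1-\mathsf A^2$ and $1-\mathrm{TV}\ge\mathsf A^2/2$. First,
$$\mathrm{TV}(P,P')^2\le\sum_i|z_i-z_i'|^2,\qquad \mathsf A\le\exp\Big(-\tfrac12\sum_i|z_i-z'_i|^2\Big).\tag{1}$$
Next, let $P^{ij}$ be the law with $i$ and $j$ exchanged, and suppose that $|z_i-z_j|^2\le n/2$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$,
$$1-\mathrm{TV}(P,P^{ij})\ge\tfrac12e^{-4|z_i-z_j|^2}.\tag{2}$$
Equivariance gives $P(\hat r(j)>\hat r(i))=P^{ij}(\hat r(i)>\hat r(j))$. These two events are disjoint, so every learner satisfies
$$P(\hat r(j)\le\hat r(i))\ge\tfrac14e^{-4|z_i-z_j|^2}.\tag{3}$$

**Square roots of counts.** A binomial variable $X$ with mean $\mu$ satisfies
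$$\mathbb E(\sqrt X-\sqrt\mu)^2\le1,\qquad\Pr(|\sqrt X-\sqrt\mu|\ge u)\le2e^{-u^2}.\tag{4}$$
The first bound follows from $(\sqrt X-\sqrt\mu)^2\le(X-\mu)^2/\mu$. The second follows from Chernoff's bound and $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$.

**Counting pairs.** If $u_1<\dots<u_m$ have constant spacing $h$, then for any $\hat u$,
$$\#\{i<j:\hat u_i\ge\hat u_j\}\le\frac4h\sum_i|\hat u_i-u_i|.\tag{5}$$
To see this, charge each such pair to the member with the larger error, which is at least $h(j-i)/2$. Also, by Cauchy–Schwarz, if at least $m/2$ responses are divided among $M\le m/4$ cells, then
$$\text{at least } m^2/(16M)\text{ pairs share a cell.}\tag{6}$$

**Hiding one change among many.** The next lemma uses the standard truncation argument from signal detection, as in Dümbgen and Spokoiny (2001).

**Lemma A.1.** Take $K\to\infty$ disjoint pairs of responses. For each $l\le K$, let $(p^l,q^l)$ be probability vectors that agree with $(p,q)$ outside pair $l$, with sample law $P^l$. Define
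$$\chi_l^2=\sum_a\Big[\frac{(p_a^l-p_a)^2}{p_a}+\frac{(q_a^l-q_a)^2}{q_a}\Big].$$
Suppose that $p^l_a/p_a\to1$ and $q^l_a/q_a\to1$ uniformly in $l,a$. Suppose also that $n\chi_l^2\le(2-\gamma)\log K$ for all $l$ and a fixed $\gamma\in(0,2)$. Then $\mathrm{TV}(P,K^{-1}\sum_lP^l)\to0$.

*Proof.* Let $\Lambda_l=dP^l/dP$ and $T=K^{1-\gamma/4}$. Under $P^l$, the variable $\log\Lambda_l$ is a sum of $2n$ independent terms. By Taylor expansion, its mean is $(\frac12+o(1))n\chi_l^2$ and its variance is at most $(1+o(1))n\chi_l^2$. Chebyshev's inequality gives $P^l(\Lambda_l>T)=O(1/\log K)$.

Let $\mathcal M$ be the sample with the two names in each pair merged. Its law is the same under $P$ and every $P^l$. Under $P$ and given $\mathcal M$, the $\Lambda_l$ are independent with mean one.

Split $\Lambda_l$ into $\Lambda_l1\{\Lambda_l\le T\}$ and the remainder, and center both parts given $\mathcal M$. The average of the first parts has second moment at most $T/K$. The average of the remainders has $L^1$ norm at most $2\max_lP^l(\Lambda_l>T)$. Hence $\mathbb E|K^{-1}\sum_l\Lambda_l-1|\to0$. ∎

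## B Proofs for Margin and Connectivity

**Proof of Proposition 4.1.** As $f$ ranges over the $m$ indicators of single responses, the numerators in $\lambda_{\rm conn}$ sum to $2$ and the denominators sum to $(m-1)/m$. This proves the upper bound.

The stated design has $\log(p_i/q_i)=r(i)-\tau$ and $(p+q)/2=Q$. With $d=\mathbb E_pf-\mathbb E_qf$,
$$\mathbb E(f(y^+)-f(y^-))^2=\operatorname{Var}_pf+\operatorname{Var}_qf+d^2=2\operatorname{Var}_Qf+d^2/2.$$
Conditioning on $y^+\ne y^-$ can only increase the left side. ∎

**Proof of Proposition 4.2.** With probability at least $1-me^{-n/m}-1/n$, every adjacent pair appears and every triplet is correctly oriented. The loss of $r^*$ is then at most $1/n$. Any score with $r(i+1)\le r(i)$ for some $i$ has loss at least $\log2$, so it is not a minimizer. ∎

## C Proofs for Convex Objectives

### Proof of Lemma 5.1

**Step 1: Merge the two responses.** Condition on the sample with the names $i,j$ merged, and let $O\subseteq[2n]$ be the positions of the merged name. Let $\xi\in\{0,1\}^O$ indicate the positions that hold $j$. The tie implies
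$$\frac{p_j}{p_i+p_j}=\frac{q_j}{q_i+q_j}=\rho,$$
so the coordinates of $\xi$ are independent Bernoulli$(\rho)$ variables.

Let $\mathcal A$ be the set of nonconstant $\xi$ for which the learner outputs $\hat r(j)>\hat r(i)$. The unconditional probability that $i$ or $j$ is unseen is at most $e^{-nw_i}+e^{-nw_j}$. It therefore suffices to show that $\Pr(\xi\notin\mathcal A)\ge\rho(1-\rho)/4$. We may assume that $\mathcal A$ is nonempty.

**Step 2: Place $\mathcal A$ in a halfspace.** Say that $s$ *precedes* $s'$ if $(F(s),|s|)$ is lexicographically smaller than $(F(s'),|s'|)$. The vectors in the cube that precede a given vector form a convex set.

Let $V\subseteq\mathbb R^{2n}$ consist of the vectors that are constant on the positions of each name in the merged sample. Let $\bar s$ be the unique first element of $V\cap[-B,B]^{2n}$.

For $\xi\in\mathcal A$, extend $\xi$ by zero outside $O$. The learned training scores have the form
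$$s_\xi=v_\xi+\tau_\xi\,\xi,\qquad v_\xi\in V,\quad\tau_\xi>0.$$
The vector $\bar s$ is feasible for the unmerged sample, and it differs from $s_\xi$ because $s_\xi\notin V$. Hence $s_\xi$ precedes $\bar s$.

Suppose that a convex combination $\sum_{\xi\in\mathcal A}\alpha_\xi\xi$ were constant on $O$. Averaging the $s_\xi$ with weights proportional to $\alpha_\xi/\tau_\xi$ would give a point of $V\cap[-B,B]^{2n}$ that precedes $\bar s$, which is impossible.

Thus the compact set $\operatorname{conv}\mathcal A$ misses the line of constant vectors in $\mathbb R^O$. Strict separation gives $a\in\mathbb R^O$ with
$$\sum_oa_o=0,\qquad\langle a,\xi\rangle>0\quad\text{for all }\xi\in\mathcal A.$$

**Step 3: Bound the probability of the halfspace.** Let $G=\langle a,\xi\rangle=\sum_oa_o(\xi_o-\rho)$ and $\nu=\rho(1-\rho)$. Then $\mathbb EG=0$ and $\mathbb EG^2=\nu|a|^2$. Since $\mathbb E(\xi_o-\rho)^4\le\nu$ and $3\nu^2\le\nu$, we also have $\mathbb EG^4\le\nu|a|^4$. Hölder's inequality gives
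$$\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}\ge\sqrt{\nu\,\mathbb EG^2}.$$
On the other hand, $\frac12\mathbb E|G|=\mathbb E[-G\,1\{G<0\}]\le\sqrt{\mathbb EG^2\,\Pr(G<0)}$. Therefore $\Pr(\xi\notin\mathcal A)\ge\Pr(G<0)\ge\nu/4$. ∎

**Tying a pair.** For $i<j$ in a design, let $\bar t=(p_i+p_j)/(w_i+w_j)$. To *tie* the pair is to replace $(p_a,q_a)$ by $(w_a\bar t,w_a(1-\bar t))$ for $a\in\{i,j\}$. This preserves both total masses and all frequencies. It rotates $z_i$ and $z_j$ to a common angle in $[\theta_i,\theta_j]$. By (1) and Lemma 5.1, every convex learner satisfies, under the original design,
$$P(\hat r(j)\le\hat r(i))\ge\frac{\rho(1-\rho)}4-e^{-nw_i}-e^{-nw_j}-(\theta_j-\theta_i)\sqrt{n\max(w_i,w_j)}.\tag{7}$$

### Proof of Theorem 5.2

**Step 1: Lower bound.** At least $m/2$ responses have $nw_i\le4N$. Put those with $nw_i<6$ in one cell. Group the others according to $6\cdot2^b\le nw_i<12\cdot2^b$, for $b\ge0$. Divide group $b$ into $O(2^{b/2})$ cells using angular intervals of length at most $(12\cdot2^b)^{-1/2}/50$. The total number of cells is $M\le C\sqrt N$, which is at most $m/4$ when $n\le cm^3$.

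Two responses in the first cell are both unseen, and hence tied, with probability at least $e^{-24}$. Two responses in any other cell have $\rho(1-\rho)\ge2/9$. By (7), they are misranked with probability at least $1/18-2e^{-6}-1/50>1/40$. Now (6) gives $\mathrm{Err}\ge c/\sqrt N$.

**Step 2: The arcsine design.** Let $\hat z_i=(\sqrt{W_i},\sqrt{L_i})$ and $\hat\theta_i=\arcsin\sqrt{\hat r(i)}$. Then $|\hat z_i-z_i|\ge\sqrt{2N}\sin|\hat\theta_i-\theta_i|$, including when $\hat z_i=0$. By (4), $\mathbb E|\hat\theta_i-\theta_i|\le C/\sqrt N$. Applying (5) to the angles proves the claim.

**Step 3: The rank-normalized design.** This is the usual strong convexity argument (Shah et al., 2016). Let $r_0(i)=-1+2i/m$, and let $g$ be the gradient of the summed BT loss at $r_0$. Since $r_0$ minimizes the population loss, $g$ is a sum of independent centered terms. It satisfies $g\perp\mathbf 1$ and $\mathbb E|g|^2\le2n$.

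Let $H$ be the Laplacian of the observed comparison multigraph. It is a sum of $n$ independent positive semidefinite matrices of norm at most $2$. For $f\perp\mathbf 1$, we have $f^\top\mathbb E[H]f\ge n\operatorname{Var}_qf=N|f|^2$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) therefore gives $H\succeq(N/2)I$ on $\mathbf 1^\perp$, except with probability at most $me^{-N/16}\le N^{-1/2}$.

Let $f$ be $\hat r-r_0$ minus its mean. The logistic loss is strongly convex on $[-2,2]$, so $0\ge\langle g,f\rangle+cf^\top Hf$. On the event above, $|f|\le C|g|/N$. Applying (5) with $\sum_i|f_i|\le\sqrt m\,|f|$ gives $\mathrm{Err}\le C/\sqrt N$. ∎

**Several contexts.** Suppose there are $k$ contexts, a separate score for each context–response pair, and a uniform test distribution. Condition on the contexts of the triplets. Lemma 5.1 and (7) apply unchanged to two responses in one context, with $n$ replaced by that context's count. At least half of the contexts receive at most $2n/k$ triplets. Step 1 then gives error at least $c\sqrt{km/n}$ for $km\le n\le ckm^3$.

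### Proof of Theorem 5.3

We first treat responses with comparable frequencies. Write $w(S)=\sum_{i\in S}w_i$.

**Lemma C.1.** Consider designs and convex learners whose recovery probability tends to one. Let $S$ be sets of $k\to\infty$ responses such that $n\min_Sw_i\to\infty$ and $\max_Sw_i/\min_Sw_i$ stays bounded. Then
$$\liminf\frac{n\,w(S)}{k^3\log k}\ge\frac4{\pi^2}.$$

*Proof.* Suppose instead that $nw(S)\le(1-\varepsilon)(4/\pi^2)k^3\log k$ along a subsequence, with $\varepsilon\in(0,1)$. Constants in this proof may depend on $\varepsilon$ and on the bound for the frequency ratio.

For the $l$th consecutive pair $i<j$ of $S$, let $\delta_l=\theta_j-\theta_i$ and $b_l=n(w_i+w_j)\delta_l^2$. By Hölder's inequality,
$$\sum_lb_l^{1/3}\le(2nw(S))^{1/3}(\pi/2)^{2/3}\le k\big((2-2\varepsilon)\log k\big)^{1/3}.$$
Hence $\Omega(k)$ of these pairs have $b_l\le(2-\varepsilon)\log k$.

Only $O(k^{3/4})$ pairs have $\delta_l>k^{-3/4}$. Moreover, $n\max_Sw_i=O(k^2\log k)$ and the failure probability tends to zero. So (7) forces every $\delta_l$ to be $\Omega(1/(k\sqrt{\log k}))$. Consequently, only $O(\sqrt{k\log k})$ angles lie within $k^{-1/2}$ of $0$ or $\pi/2$.

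Discard the pairs affected by these two exceptions. Among the rest, choose $K=\Omega(k)$ disjoint pairs with $b_l\le(2-\varepsilon)\log k$. For each of them, $\delta_l\le k^{-1/4}\min(\theta_i,\pi/2-\theta_j)$.

Let $P^l$ be obtained by tying pair $l$. This changes all probabilities by factors $1+o(1)$, uniformly in $l$. For $a\in\{i,j\}$, we have $t_a(1-t_a)=(\frac14+o(1))\sin^2(\theta_i+\theta_j)$. We also have
$$\sum_{a\in\{i,j\}}w_a(\bar t-t_a)^2=\frac{w_iw_j}{w_i+w_j}(t_j-t_i)^2\le\frac{w_i+w_j}4\sin^2(\theta_i+\theta_j)\,\delta_l^2.$$
Therefore
$$n\chi_l^2=n\sum_{a\in\{i,j\}}\frac{w_a(\bar t-t_a)^2}{t_a(1-t_a)}\le(1+o(1))b_l\le(2-\varepsilon/2)\log K.$$
By Lemma A.1, the learner outputs the increasing order with probability tending to one under $K^{-1}\sum_lP^l$. By Lemma 5.1, that probability is uniformly bounded away from one under each $P^l$. This is a contradiction. ∎

**Step 1: Few responses can be rare.** Suppose that $n\le(1-\varepsilon)(2/\pi^2)m^3\log m$ and that the recovery probability tends to one along a subsequence. The second smallest value of $nw_i$ must tend to infinity. Otherwise, two responses would both be unseen with probability bounded below along a further subsequence. Discard a least frequent response.

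Among the remaining responses, let $S_b=\{i:2^{-b-1}<mw_i\le2^{-b}\}$ for $b\ge0$. Only $O(\log m)$ of these sets are nonempty, because $w_i\ge1/n$. For large $m$, every $b$ satisfies
$$|S_b|\le\max(\sqrt m,\ 2^{1-b/2}m).$$
Indeed, a violating set of size $k$ would have
$$\frac{nw(S_b)}{k^3\log k}\le\frac{n2^{-b}}{mk^2\log k}\le\frac n{2m^3\log m}\le\frac1{\pi^2},$$
and Lemma C.1 rules out an infinite sequence of such sets.

**Step 2: Lower bound.** Fix an integer $b_0\ge 0$. By Step 1, at most $7m2^{-b_0/2}+o(m)$ responses have $mw_i\le2^{-b_0}$. At most $2m2^{-b_0}$ have $mw_i>2^{b_0}$. For $b_0$ large enough, the remaining set $S$ has size $k\ge(1-\varepsilon/4)m$ and satisfies the hypotheses of Lemma C.1. Since $w(S)\le2$,
$$\limsup\frac{nw(S)}{k^3\log k}\le\frac4{\pi^2}\cdot\frac{1-\varepsilon}{(1-\varepsilon/4)^3}<\frac4{\pi^2}.$$
This contradicts the lemma.

**Step 3: Upper bound for win fractions.** Take the arcsine design with $n\ge(1+\varepsilon)(2/\pi^2)m^3\log m$. For an adjacent pair $i$ and $j=i+1$, set
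$$\delta=\frac\pi{2m},\qquad\psi=\theta_i+\theta_j=\frac{\pi i}m,\qquad\ell=\min(i,m-i).$$
Let $\bar t=(t_i+t_j)/2$ and $v=4\bar t(1-\bar t)=1-\cos^2\psi\cos^2\delta$. Since $\sin\psi\ge2\ell/m$,
$$\sin^2\psi\le v\le\sin^2\psi+\sin^2\delta\le(1+\ell^{-2})\sin^2\psi.$$

The counts $A_+=W_i+W_j$ and $A_-=L_i+L_j$ have means $4N\bar t$ and $4N(1-\bar t)$. Both means are at least $Nv\ge c\ell^2\log m$. Fix a small $\eta>0$. By Chernoff's bound, both counts exceed $1-\eta$ times their means, except with probability at most $2m^{-c\eta^2\ell^2}$. These probabilities sum to $o(1)$ over all adjacent pairs.

Condition on such values of $A_\pm$. Misranking implies $W_j/A_+-L_j/A_-\le0$. The variables $W_j$ and $L_j$ are now independent binomials, and this difference has mean
$$\frac{t_j}{2\bar t}-\frac{1-t_j}{2(1-\bar t)}=\frac{\sin\psi\sin\delta}v.$$
By Hoeffding's inequality, the probability of misranking is at most
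$$\exp\Big(-\frac{2\sin^2\psi\sin^2\delta}{v^2(1/A_++1/A_-)}\Big)\le\exp\Big(-\frac{2(1-\eta)N\sin^2\delta}{1+\ell^{-2}}\Big).$$
Here $2N\sin^2\delta\ge(1+\varepsilon-o(1))\log m$. For small $\eta$, the bound is at most $m^{-1-\varepsilon/2}$ once $\ell$ exceeds a constant depending on $\varepsilon$. It is $o(1)$ for each of the boundedly many other pairs. A union bound proves recovery.

**Step 4: BT on all pairings.** We have $\mathbb EW_i=\mathbb EL_{m+1-i}\ge(2i-1)^2(\log m)/\pi^2$. So all counts are positive with probability tending to one.

The loss over all pairings is $-\sum_{i,j}W_iL_j\log\sigma(r(i)-r(j))$. The contribution of each pair $\{i,j\}$ is minimized exactly when $r(i)-r(j)=\log(W_i/L_i)-\log(W_j/L_j)$. These conditions can all be met when $B=\log n$. The resulting order is that of the win fractions. ∎

## D Proofs for Unrestricted Learners

### Proof of Theorem 6.1

**Step 1: Nearby points must have nearby ranks.** Break ties in $\hat r$ uniformly at random, and let $\hat\pi(i)$ be the resulting rank of $i$. Set $e_i=\mathbb E|\hat\pi(i)-i|$ and $\bar e=m^{-1}\sum_ie_i$. The sum $\sum_i|\hat\pi(i)-i|$ is at most twice the number of inversions (Diaconis and Graham, 1977). Hence $\bar e\le m\,\mathrm{Err}$.

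Call $i$ *good* if $e_i\le4\bar e$ and $|z_i|^2\le4N$. At least $m/4$ responses are good. By equivariance,
$$e_i+e_j=\mathbb E_P|\hat\pi(i)-i|+\mathbb E_{P^{ij}}|\hat\pi(i)-j|\ge|i-j|\,\big(1-\mathrm{TV}(P,P^{ij})\big).$$
For good $i$ and $j$, inequality (2) now gives
$$|i-j|\le16\,\bar e\,\exp(4|z_i-z_j|^2).\tag{8}$$

**Step 2: Count the good points.** Let $R=\lceil2\sqrt N\rceil$. Divide the quarter disc of radius $R$ into $R$ rings of width one and $2R$ equal sectors. The intersection of a ring and a sector has diameter at most $2$. By (8), it contains at most $1+C\bar e$ good points.

Let $D=\lceil\sqrt{\log N}/8\rceil$ and
$$T=16\,\bar e\exp(4(D+1)^2)\le C\bar eN^{1/8}.$$
Call a sector *heavy* if it contains more than $T$ good points. The other sectors contain at most $2RT$ good points in total.

Group the sectors into at most $4R/D$ blocks of at most $D$ consecutive sectors. Within one ring and one block, at most two heavy sectors contain a good point. To see this, suppose there are three, and take good points $i,j$ in the outer two. Their distance is at most $D+1$, so (8) gives $|i-j|\le T$. But ranks increase with the angle, so every point of the middle sector has rank between $i$ and $j$. This gives $|i-j|>T$, a contradiction.

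It follows that
$$\frac m4\le2RT+\frac{8R^2}D(1+C\bar e)\le C(1+\bar e)\frac N{\sqrt{\log N}}.$$
For $2\le N\le m$, we have $m\sqrt{\log N}/N\ge\sqrt{\log m}$. Thus $\bar e\ge cm\sqrt{\log N}/N$ for large $m$, which proves the lower bound.

**Step 3: A matching design.** We may assume that $N$ exceeds a large constant. Let $K=\lfloor\sqrt{N/(128\log N)}\rfloor$ and $\varphi_a=\pi(a-\frac12)/(2K)$. Consider the $K$ segments
$$\{(1+f)(\sin\varphi_a,\cos\varphi_a):f\in[0,1]\},\qquad a\in[K].$$
They are at least $1/K$ apart. Give the point with parameters $(a,f)$ the label $(a-1+f)/K$.

Let $v_i^0$ be the point with label $i/m$ and $f\in(0,1]$. Rotate each $v_i^0$ through a distance at most $1/N$ to obtain points $v_i$ in the open quadrant with strictly increasing angles. Define
$$p_i=\frac{v_{i1}^2}{Z_1},\qquad q_i=\frac{v_{i2}^2}{Z_2},\qquad Z_a=\sum_iv_{ia}^2.\tag{9}$$
This is a design, and $Z_1,Z_2\le4m$.

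The learner computes $\hat v_i=(\sqrt{Z_1W_i/n},\sqrt{Z_2L_i/n})$ and outputs the label of a nearest point on the segments. By (4),
$$\mathbb E|\hat v_i-v_i|^2\le\frac8N,\qquad\Pr\Big(|\hat v_i-v_i|\ge\frac1{4K}\Big)\le4e^{-N/(128K^2)}\le\frac4N.$$
Outside this event, the nearest segment is the correct one, and the label error is at most $|\hat v_i-v_i^0|/K$. Hence
$$\mathbb E|\hat r(i)-i/m|\le\frac C{K\sqrt N}+\frac4N\le\frac{C\sqrt{\log N}}N.$$
Inequality (5) completes the proof. ∎

### Proof of Theorem 6.2

**Step 1: A packing bound.** Oler's inequality (1961) states that a compact convex planar set with area $A$ and perimeter $L$ contains at most $2A/\sqrt3+L/2+1$ points at mutual distance at least one.

Apply it to quarter discs. Among $k$ points of the quadrant at mutual distance at least $d$, the $j$th closest to the origin has squared norm at least $d^2(2\sqrt3\,j/\pi-O(\sqrt j))$. Summing over $j$ gives
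$$\sum|z_i|^2\ge\big(\sqrt3/\pi-O(k^{-1/2})\big)k^2d^2.\tag{10}$$

**Step 2: Lower bound.** A learner may ignore data, so we can take $n=\lfloor(1-\varepsilon)(\sqrt3/2\pi)m^2\log m\rfloor$. Suppose that the recovery probability tends to one along a subsequence. By (3), the points $z_i$ are eventually at mutual distance at least one.

At most $2n/m^{1.2}=o(m)$ points have norm above $m^{0.6}$. Among the others, only $O(m^{0.6}\log m)$ have a coordinate below $\log m$. Discard both groups.

Among the remaining points, take a maximal collection of disjoint pairs at distance at most $d$, where $d^2=(1-\varepsilon/2)\log m$. The unmatched points are $d$-separated. By (10) and $\sum_i|z_i|^2=2n$, they number at most
$$\Big(\sqrt{\tfrac{1-\varepsilon}{1-\varepsilon/2}}+o(1)\Big)m.$$
So the collection has $K=\Omega_\varepsilon(m)$ pairs.

For pair $l=\{i,j\}$, define $P^l$ by replacing $p_i,p_j$ with their average, and likewise $q_i,q_j$. Since $d=o(\log m)$ and all coordinates are at least $\log m$, the probabilities change by factors $1+o(1)$. The contribution of $p$ to $\chi_l^2$ is
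$$\frac{(p_i-p_j)^2}4\Big(\frac1{p_i}+\frac1{p_j}\Big)=(2+o(1))(\sqrt{p_i}-\sqrt{p_j})^2,$$
and the same holds for $q$. Hence $n\chi_l^2\le(2+o(1))d^2\le(2-\varepsilon/2)\log K$.

Under $P^l$, the responses $i$ and $j$ are interchangeable. The learner therefore outputs the increasing order with probability at most $1/2$. By Lemma A.1, the recovery probability under $P$ is at most $1/2+o(1)$, a contradiction.

**Step 3: The hexagonal design.** Translate the triangular lattice of spacing one so that no line through the origin contains two of its points. Almost every translate has this property. Let $v_1,\dots,v_m$ be its $m$ points in the open quadrant closest to the origin, indexed by angle. Define the design by (9).

The lattice has density $2/\sqrt3$, so these points fill a quarter disc of squared radius $(2\sqrt3/\pi+o(1))m$. Comparing sums with integrals gives $Z_1,Z_2=(\sqrt3/2\pi+o(1))m^2$. If $n\ge(1+\varepsilon)(\sqrt3/2\pi)m^2\log m$, the points $z_i$ are therefore $d$-separated for large $m$, now with $d^2=(1+\varepsilon/2)\log m$.

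**Step 4: Decoding.** The learner finds a maximum likelihood bijection between names and points, breaking ties at random, and outputs the corresponding ranks. We bound its error by summing over cycles, as is standard for planted matchings (Kunisky and Niles-Weed, 2022).

Let $\kappa(i,j)=e^{-|z_i-z_j|^2/2}$. The probability that a permutation $\pi$ has likelihood at least that of the identity is bounded by their affinity. By (1), this is at most $\prod_i\kappa(i,\pi(i))$.

There are $O(a)$ points at distance in $[ad,(a+1)d)$ from any given point, for each integer $a\ge1$. Hence
$$\gamma:=\max_i\sum_{j\ne i}\kappa(i,j)\le Ce^{-d^2/2}.$$
The cycles of length $\ell\ge2$ have total $\kappa$-weight at most $m\gamma^\ell$. A permutation is a set of disjoint cycles, so the failure probability is at most
$$\exp\Big(m\sum_{\ell\ge2}\gamma^\ell\Big)-1=O(m^{-\varepsilon/2}).\qquad∎$$

### Proof of Proposition 6.3

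Choose $g_i\in(1/2,1]$ so that $g_imw_i$ is an integer power of two. Let $p'_i\propto g_ip_i$ and $q'_i\propto g_iq_i$. Both normalizing constants lie in $(1/2,1]$. So the margins are unchanged, and each probability changes by a factor of at most two.

At least $m/2$ responses have $w_i\le4/m$. For these, the points $\sqrt{g_i}\,z_i$ lie on circles of radii $2^{1-b/2}\sqrt N$, for $b\ge0$. Summing the geometric series shows that these circles can be covered by $O(\sqrt N)$ cells of diameter at most one.

The points $z_i'$ are obtained from $\sqrt{g_i}\,z_i$ by stretching each axis by a factor of at most $\sqrt2$. By (3), every learner misranks two responses from the same cell with probability at least $e^{-8}/4$. Then (6) gives $\mathrm{Err}\ge c/\sqrt N$. ∎
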